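\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{A Direct Proof of the Local Normal Form\\ of Irreducible Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is invariant under a group of input transformations if a change of the initial state compensates for each of them. For one-parameter groups, Lang characterized such systems by a normal form in which an integrator undoes the transformation. We give a short, elementary proof for irreducible analytic systems on open state spaces. A dimension count yields a flow of state symmetries, and the chain rule then yields the normal form. The normal form holds locally at every state not fixed by this flow, and globally whenever Lang's coordinates are defined and one-to-one on the whole state space. Examples show that these restrictions, which the original statement omits, cannot be removed.
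\end{abstract}

\section{Introduction}
Fold-change detection is the property that the response of a sensory network does not depend on the scale of its input \cite{Shoval2010}. It is a special case of invariance under input transformations. For irreducible analytic systems, invariance is equivalent to a symmetry of the state equations called equivariance \cite{Shoval2011,Lang2017}. Building on this, Lang \cite[Theorem~1]{Lang2021} characterized the systems invariant under a one-parameter group by an integral-feedback normal form.

The proof in \cite{Lang2021} quotes the equivalence of invariance and equivariance, takes the resulting state transformations to be a Lie group, and applies the theorem on canonical coordinates twice, to the states and to the inputs. In this article, we use neither theorem. Once the group of state transformations is given, the normal form is the single computation (\ref{eq:main}) below, with no change of input coordinates. The group itself comes from one observation: in an invariant system with $n$ states, any $n+1$ output values depend on the initial state and the group parameter through only $n$ degrees of freedom, so their Jacobian is singular.

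The original statement needs two clarifications. First, we assume irreducibility, which \cite{Lang2021} invokes in the proof but does not list as a hypothesis. Second, canonical coordinates exist in general only locally and away from fixed points. Read as a global statement, or as a local one at every state, the theorem is false (Section~\ref{sec:examples}). We obtain the normal form at exactly those states where one can exist, and globally in exactly those cases where a global one exists.

Several ingredients are classical. Defining state maps by matching input-output behavior goes back to realization theory \cite{Sussmann1977}. Splitting a symmetric system along a cross-section of the orbits is standard \cite{Grizzle1985}, and our parametrization is the usual flow-box map. Treating a parameter as an extra state and examining ranks is familiar from identifiability analysis, whose connection to invariance is discussed in \cite{Sontag2017,Villaverde2017}. What we add is the use of the dimension count to pass directly from invariance to a smooth flow, and the exact form of the statement.

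\section{Background and Notation}\label{sec:background}
Following the notation of \cite{Lang2021}, we consider systems
\begin{equation}\label{eq:system}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $f$ and $h$ analytic, states in an open set $X\subseteq\R^n$, and piecewise continuous inputs with values in $U\subseteq\R$. For every such input, the solution $\xi(t,x,u)$ starting at $x$ is assumed to exist for all $t\geq0$. The input transformations $\pi_p:U\to U$, $p\in\R$, satisfy $\pi_0=\mathrm{id}$ and $\pi_p\circ\pi_q=\pi_{p+q}$, with $\pi_p(v)$ continuous in $v$ and analytic in $p$. They act on inputs pointwise.

We call $x'$ a \emph{$p$-partner} of $x$ if
\begin{equation}\label{eq:partner}
h(\xi(t,x',\pi_pu))=h(\xi(t,x,u))\quad\text{for all }t\geq0
\end{equation}
holds for every input $u$. The system is \emph{invariant} if every state has a $p$-partner for every $p$. (The wording in \cite{Lang2021} lets $x'$ depend on $u$. We show at the end of Section~\ref{sec:main} that this makes no difference.) A state is \emph{blind} if it is its own $p$-partner for all $p$, so that there is nothing to compensate. The system is \emph{equivariant} if there are differentiable maps $\rho_p:X\to X$ with
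\begin{equation}\label{eq:equi}
f(\rho_p(x),\pi_pv)=D\rho_p(x)f(x,v),\qquad h(\rho_p(x))=h(x).
\end{equation}

A \emph{word} $w=(v_1,t_1)\cdots(v_k,t_k)$, $k\geq0$, is the input that takes the values $v_i$ in turn for the durations $t_i\geq 0$. Its \emph{reading} is the final output
\[
g_w(x,p)=h(\xi(t_1+\dots+t_k,x,\pi_pw)).
\]
Being composed of flows of analytic vector fields, $g_w$ is analytic in $x$, $p$ and the durations. Words approximate every input on bounded intervals, and solutions depend continuously on the input \cite[Theorem~1]{Sontag1998}. Hence $x'$ is a $p$-partner of $x$ if and only if $g_w(x',p)=g_w(x,0)$ for all $w$.

As in \cite{Shoval2011}, \emph{irreducible} means observable and accessible. Observable means that any two distinct states give different outputs for some input. Accessible means that, from each state, words reach all points of some nonempty open set. This is the case under the Lie algebra rank condition \cite[Ch.~4]{Sontag1998}, in particular if the vectors $f(x,v)$, $v\in U$, span $\R^n$ at every $x$.

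Irreducibility implies the usual observability rank condition \cite{Hermann1977}: \emph{for each $x_0$ there are $n$ readings $G=(g_{w_1},\dots,g_{w_n})$ with $\partial_xG(x_0,0)$ invertible.} We recall the reason. In an open set reachable from $x_0$, take a point $x_1$ at which the largest possible number $k$ of functions $g_w(\cdot,0)$ have independent differentials. Near $x_1$, every $g_w(\cdot,0)$ is a function of these $k$, so observability forces $k=n$. Now prefix the $n$ words by a word steering $x_0$ to $x_1$. This composes the $n$ functions with a flow map, whose Jacobian is invertible.

\section{From Invariance to the Normal Form}\label{sec:main}
The normal form of \cite{Lang2021} is
\begin{subequations}\label{eq:normal}
\begin{align}
\dot{\hat p}&=e, & \hat u&=\pi_{-\hat p}(u),\label{eq:common}\\
\dot z&=f_z(z,\hat u), & e&=h_e(z,\hat u), & y&=h_z(z),\label{eq:variable}
\end{align}
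\end{subequations}
with $\hat p\in\R$ and $z$ in an open set $Z\subseteq\R^{n-1}$. Only (\ref{eq:variable}) varies from system to system. A \emph{normalizing map} is a $C^1$ map $\Psi:Z\times\R\to X$ with everywhere invertible Jacobian such that the substitution $x=\Psi(z,\hat p)$ turns (\ref{eq:system}) into (\ref{eq:normal}). With $F=(f_z,h_e)$, this means
\begin{equation}\label{eq:normalizing}
\begin{aligned}
f(\Psi(z,\hat p),u)&=D\Psi(z,\hat p)\,F(z,\pi_{-\hat p}u),\\
h(\Psi(z,\hat p))&=h_z(z).
\end{aligned}
\end{equation}
Local inverses of $\Psi$ are thus coordinates in which the system is in normal form. The normal form is \emph{global} if $\Psi$ is bijective.

\begin{theorem}\label{thm}
Under the assumptions of Section~\ref{sec:background}, an irreducible system (\ref{eq:system}) is invariant if and only if every state that is not blind lies in the image of a normalizing map. In this case, (\ref{eq:equi}) has exactly one solution $\{\rho_p\}$. It is an analytic flow, and its fixed points are the blind states.

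Furthermore, for any system (\ref{eq:system}), irreducible or not, let $\{\rho_p\}$ be an analytic flow satisfying (\ref{eq:equi}), with generator $\eta=\partial_p\rho_p|_{p=0}$ and $E_\rho=\sum_i\eta_i\,\partial/\partial x_i$. Near every state that is not fixed, the equations
\begin{equation}\label{eq:pde}
E_\rho\delta_{z,i}=0\quad(1\leq i\leq n-1),\qquad E_\rho\delta_p=1
\end{equation}
have a $C^1$ solution $\delta=(\delta_z,\delta_p)$ with linearly independent $d\delta_{z,i}$. Every such solution transforms the system into normal form locally, and globally if it is defined and one-to-one on all of $X$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Blind states are their own partners, so let $x=\Psi(z,\hat p)$ and put $x'=\Psi(z,\hat p+p)$. As in \cite{Lang2021}, replacing $(\hat p,u)$ by $(\hat p+p,\pi_pu)$ leaves $\hat u$ unchanged, and so takes solutions of (\ref{eq:normal}) to solutions with the same output. Thus, for given values $v_i$, we have $g_w(x',p)=g_w(x,0)$ for all small durations, and by analyticity for all durations. So $x'$ is a $p$-partner of $x$.

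\emph{Necessity. (a) The state transformations.} By observability, the $p$-partner of $x$ is unique. Call it $\rho_p(x)$. Uniqueness gives $\rho_0=\mathrm{id}$ and $\rho_p\circ\rho_q=\rho_{p+q}$. Since an input can be continued arbitrarily after time $t$, partners remain partners along solutions:
\begin{equation}\label{eq:along}
\rho_p(\xi(t,x,u))=\xi(t,\rho_p(x),\pi_pu).
\end{equation}
The fixed points are the blind states by definition. Any solution of (\ref{eq:equi}) sends each state to a $p$-partner, and hence equals $\rho_p$.

\emph{(b) The dimension count.} Fix $x_0$ and choose $G$ as in the rank condition. Every reading satisfies $g_w(x,p)=g_w(\rho_{-p}(x),0)$. The image of the smooth map
\[
(G,g_w):X\times\R\to\R^{n+1}
\]
is therefore the image of the null set $X\times\{0\}$, and has measure zero. By the inverse function theorem, the Jacobian of $(G,g_w)$ is singular everywhere. So, wherever $\partial_xG$ is invertible, $dg_w$ is a linear combination of the components of $dG$.

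By the implicit function theorem, there is an analytic map $r$ on a box around $(x_0,0)$ with
\[
r(x,0)=x,\qquad G(r(x,p),p)=G(x,0),
\]
and with $\partial_xG(r(x,p),p)$ invertible. Since $G$ is constant along the curve $p\mapsto(r(x,p),p)$, so is every $g_w$. This says that $r(x,p)=\rho_p(x)$.

As $x_0$ was arbitrary, $\eta=\partial_p\rho_p|_{p=0}$ is an analytic vector field on $X$. The group law gives $\partial_p\rho_p=\eta\circ\rho_p$, so $\rho$ is the flow of $\eta$ and is analytic. For constant $u$, differentiating (\ref{eq:along}) at $t=0$ and evaluating (\ref{eq:partner}) at $t=0$ gives (\ref{eq:equi}).

\emph{(c) The normal form.} Let $\rho$ be any analytic flow satisfying (\ref{eq:equi}), and let $x_0$ not be fixed, so that $\eta(x_0)\neq0$. Let $\sigma$ be an affine parametrization of the hyperplane through $x_0=\sigma(0)$ orthogonal to $\eta(x_0)$, and put
\[
\Psi(z,\hat p)=\rho_{\hat p}(\sigma(z)),\qquad F(z,v)=D\Psi(z,0)^{-1}f(\sigma(z),v).
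\]
Here $D\Psi(z,0)=[D\sigma,\ \eta(\sigma(z))]$ is invertible for $z$ in a neighborhood $Z$ of $0$. By the group law, $D\Psi(z,\hat p)=D\rho_{\hat p}(\sigma(z))D\Psi(z,0)$, which is invertible too. With $\hat u=\pi_{-\hat p}u$, (\ref{eq:equi}) gives $h(\Psi(z,\hat p))=h(\sigma(z))$ and
\begin{equation}\label{eq:main}
\begin{aligned}
f(\Psi(z,\hat p),u)&=D\rho_{\hat p}(\sigma(z))\,f(\sigma(z),\hat u)\\
&=D\Psi(z,\hat p)\,F(z,\hat u).
\end{aligned}
\end{equation}
This is (\ref{eq:normalizing}) with $h_z=h\circ\sigma$.

\emph{The equations (\ref{eq:pde}).} They read $D\delta\,\eta=(0,\dots,0,1)^T$, so a local inverse of $\Psi$ solves them. Conversely, a solution with independent $d\delta_{z,i}$ has an invertible Jacobian. Its local inverse on a box $Z\times J$ satisfies $\partial_{\hat p}\delta^{-1}=\eta\circ\delta^{-1}$. Hence $\delta^{-1}(z,\hat p)=\rho_{\hat p}(\sigma(z))$, where $\sigma(z)=\rho_{-c}(\delta^{-1}(z,c))$ for any $c\in J$. Step (c) applies to this $\sigma$, since it only uses that $D\Psi$ is invertible. If $\delta$ is defined and one-to-one on $X$, then $\delta\circ\rho_p=\delta+(0,p)$ shows that $\delta(X)$ has the form $Z\times\R$, and the same argument applies with $J=\R$.
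\end{proof}

The theorem accounts for all normal forms of an irreducible invariant system. By the sufficiency argument and the uniqueness of partners, every normalizing map satisfies
\begin{equation}\label{eq:shift}
\Psi(z,\hat p+p)=\rho_p(\Psi(z,\hat p)).
\end{equation}
This remains true for small $p$ if $\Psi$ is only defined near $(z,\hat p)$. As $\Psi$ is locally one-to-one, no normal form exists around a blind state. Moreover, the local inverses of $\Psi$ solve (\ref{eq:pde}), so the condition for a global normal form is also necessary. If $X$ is connected, the blind states, being the zeros of $\eta$, either fill $X$ or form a closed, nowhere dense set.

Finally, we show that letting $x'$ depend on $u$ in (\ref{eq:partner}) does not weaken the definition of invariance. This point is independent of the proof above, and the argument is a variant of Sussmann's construction of universal inputs \cite{Sussmann1979}. Suppose that $x$ has no $p$-partner, and put $\Delta_w(x')=g_w(x',p)-g_w(x,0)$. We construct one input for which (\ref{eq:partner}) fails for every $x'$.

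For each $x'$, every word has a continuation $w$ with $\Delta_w(x')\neq0$. For the empty word this is the assumption. If it holds for a word $a$, say $\Delta_{ab}(x')\neq0$, then the analytic function $s\mapsto\Delta_{a(v,s)b}(x')$ is nonzero at $s=0$, and hence at some $s>t$. So it holds for $a(v,t)$.

Now keep a current word, initially empty, and a list of connected analytic submanifolds, initially the components of $X$. To process an entry $M$, continue the current word by at least one time unit to a word $w$ with $\phi=\Delta_w|_M\not\equiv0$. In local coordinates, each zero of $\phi$ lies on one of the hypersurfaces $\{\partial^\alpha\phi=0,\ d\partial^\alpha\phi\neq0\}$. The zeros are thus covered by countably many connected analytic submanifolds of smaller dimension, which we add to the list. A diagonal ordering processes every entry eventually, and the growing words define an input $u$ on $[0,\infty)$. A state $x'$ satisfying (\ref{eq:partner}) for this $u$ would lie in an infinite sequence of entries of strictly decreasing dimension, which is impossible.

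\section{Examples}\label{sec:examples}
\subsection{A feed-forward loop}
The first example of \cite{Lang2021} is
\[
\dot x_1=bu-ax_1,\qquad \dot x_2=\frac{cu}{x_1+u}-dx_2,\qquad y=x_2,
\]
with $x_1,u>0$, $\pi_pu=e^pu$ and $\rho_p(x)=(e^px_1,x_2)$. The choice $\sigma(z)=(1,z)$ gives the bijection $\Psi(z,\hat p)=(e^{\hat p},z)$. By step (c), the global normal form is read off at $x_1=1$:
\[
h_e=b\hat u-a,\qquad f_z=\frac{c\hat u}{1+\hat u}-dz.
\]

\subsection{A scale-invariant system with a blind state}
On $X=\R^2$, with $u>0$ and $\pi_pu=e^pu$, consider
\[
\dot x_1=u-x_1,\qquad \dot x_2=1/u-x_2,\qquad y=x_1x_2.
\]
The vectors $f(x,v)$ trace a branch of a hyperbola and so span $\R^2$. The values of $\dot y+2y=ux_2+x_1/u$ for $u=1,2$ determine $x$. The system is thus irreducible, and it even has a globally asymptotically stable steady state for each constant input. It satisfies (\ref{eq:equi}) with $\rho_p(x)=(e^px_1,e^{-p}x_2)$ and is therefore invariant. The origin is blind, so no neighborhood of it can be transformed into normal form.

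\subsection{A system with only local normal forms}
On $X=\R^2\setminus\{0\}$, with $u\in\R$ and $\pi_pu=u+p$, consider
\[
\dot x=|x|\,(\cos u,\sin u)^T,\qquad y=|x|.
\]
Solutions exist for all times because $|\dot y|\leq y$. The vectors $f(x,v)$ span $\R^2$, and the values of $\dot y=x_1\cos u+x_2\sin u$ determine $x$, so the system is irreducible. It satisfies (\ref{eq:equi}) with $\rho_p$ the rotation by the angle $p$. No state is blind, and a normal form exists around every state. However, $\rho_{2\pi}=\mathrm{id}$, so by (\ref{eq:shift}) no normalizing map is one-to-one.

\subsection{A reducible system}
The system $\dot x_1=0$, $\dot x_2=u-x_1^3$, $y=x_2$ on $\R^2$ is observable and invariant under $\pi_pu=u+p$, but it is not accessible. The only $p$-partner of the origin is $(p^{1/3},0)$, so the origin is not blind. By the sufficiency argument, a normalizing map through the origin would make this partner a $C^1$ function of $p$. Irreducibility therefore cannot be omitted from the first assertion of Theorem~\ref{thm}.

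\section{Discussion}
The proof gives the variable part of the normal form a direct meaning. On a cross-section of the symmetry flow, split the vector field $f$ into a component tangent to the section and a multiple of the generator $\eta$. The first is $f_z$, and the coefficient of the second is the error $e$ that drives the integrator. Different sections give the different normal forms discussed in \cite{Lang2021}.

Because the input group is never straightened, it may have fixed points or several orbits, as scaling does on $U=\R$. For an irreducible invariant system, the only obstructions to the normal form lie in the state space: blind states, and the absence of global coordinates adapted to the symmetry flow.

\begin{thebibliography}{11}

\bibitem{Grizzle1985}
JW~Grizzle and SI~Marcus.
\newblock The structure of nonlinear control systems possessing symmetries.
\newblock {\em IEEE Transactions on Automatic Control}, 30:248--258, 1985.

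\bibitem{Hermann1977}
R~Hermann and AJ~Krener.
\newblock Nonlinear controllability and observability.
\newblock {\em IEEE Transactions on Automatic Control}, 22:728--740, 1977.

\bibitem{Lang2021}
M~Lang.
\newblock The mechanism of scale-invariance.
\newblock arXiv:2103.00620, 2021.

\bibitem{Lang2017}
M~Lang and E~Sontag.
\newblock Zeros of nonlinear systems with input invariances.
\newblock {\em Automatica}, 81:46--55, 2017.

\bibitem{Shoval2011}
O~Shoval, U~Alon, and E~Sontag.
\newblock Symmetry invariance for adapting biological systems.
\newblock {\em SIAM Journal on Applied Dynamical Systems}, 10(3):857--886, 2011.

\bibitem{Shoval2010}
O~Shoval, L~Goentoro, Y~Hart, A~Mayo, E~Sontag, and U~Alon.
\newblock Fold-change detection and scalar symmetry of sensory input fields.
\newblock {\em Proceedings of the National Academy of Sciences}, 107(36):15995--16000, 2010.

\bibitem{Sontag1998}
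E~Sontag.
\newblock {\em Mathematical Control Theory}.
\newblock Springer, New York, NY, second edition, 1998.

\bibitem{Sontag2017}
E~Sontag.
\newblock Dynamic compensation, parameter identifiability, and equivariances.
\newblock {\em PLoS Computational Biology}, 13(4):e1005447, 2017.

\bibitem{Sussmann1977}
HJ~Sussmann.
\newblock Existence and uniqueness of minimal realizations of nonlinear systems.
\newblock {\em Mathematical Systems Theory}, 10:263--284, 1977.

\bibitem{Sussmann1979}
HJ~Sussmann.
\newblock Single-input observability of continuous-time systems.
\newblock {\em Mathematical Systems Theory}, 12:371--393, 1979.

\bibitem{Villaverde2017}
AF~Villaverde and JR~Banga.
\newblock Dynamical compensation and structural identifiability: analysis, implications, and reconciliation.
\newblock arXiv:1703.08415, 2017.

\end{thebibliography}
\end{document}
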